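# Population Size and Risk Factor in Discrete-time Risk-sensitive Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time mean-field games in which each of $N$ agents minimizes the exponential certainty equivalent, with risk factor $\lambda$, of a discounted cost. We first assume only a Polish state space, a compact action space, a bounded continuous cost and a weakly continuous transition kernel. Then a mean-field equilibrium exists, and for fixed $\lambda$ and $\varepsilon$ a smoothed version of its policy is an $\varepsilon$-Nash equilibrium for all large $N$, even against fully informed deviations. Under an additional uniform continuity condition, $N_0(\varepsilon)(1+|\lambda|)$ agents suffice for every real $\lambda$, and this linear growth cannot be improved in general. On compact state spaces the condition means that the support of the kernel has a closed graph. Without it, the required population can grow arbitrarily fast in $\lambda$. For finite Lipschitz models whose transition supports do not depend on the mean field, the Nash gap is $O\big(N^{-\gamma/2}+(|\lambda|/N)^{\gamma/(2-\gamma)}\big)$ for an explicit $\gamma\in(0,1]$. This order is attained in the worst case for $0\le\lambda\le N$.

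## 1 Introduction

This paper concerns stochastic games with many identical, risk-sensitive agents who interact through the empirical distribution of their states. Mean-field game theory replaces this distribution by a deterministic flow, solves one agent's problem against the flow, and recommends the resulting policy to everybody. Risk sensitivity works against this approximation, since a strongly risk-averse agent gives great weight to the rare events on which the population leaves the flow. Our purpose is to determine how many agents are needed for a given risk factor, and under which hypotheses.

Mean-field games originate in [10, 12], with a discrete-time precursor in [11]. The model studied here is due to Saldi, Başar and Raginsky [15], who treated the risk-neutral case in [14] and partial observations in [16]. They prove that a mean-field equilibrium exists under continuity and moment conditions [15, Theorem 1]. For fixed $\lambda>0$, they then prove that its policy is an $\varepsilon$-Markov-Nash equilibrium for large $N$ [15, Theorem 3]. That theorem also requires a continuous equilibrium policy and uniform moduli of continuity in the mean-field term, in total variation for the kernel. It covers deviations based on the agent's own current state, and it does not say how the required $N$ depends on $\lambda$.

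Later discrete-time work includes the risk-averse model of Bonnans, Lavigne and Pfeiffer [4]. Cheng and Jaimungal [7] obtain finite-horizon, non-asymptotic bounds for nested risk criteria and informed deviators, under moduli of continuity on the data. Yardim, Goldman and He [18] give upper and lower bounds for finite risk-neutral games. For risk-sensitive and entropy-robust games in continuous time, see [6, 8, 17]. Infinite risk aversion limits of mean-field portfolio games are studied in [3], and exponential criteria scaled with the population size appear in cooperative control [9]. To our knowledge, the population needed for an approximate Nash equilibrium has not been determined as a function of the risk factor.

We prove the following, always for bounded continuous costs, weakly continuous kernels and compact action spaces.

- A mean-field equilibrium exists without moment conditions (Theorem 1).
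- For bounded $\lambda$ and without further hypotheses, every mean-field equilibrium yields Markov policies that are $\varepsilon$-Nash against all deviations when $N$ is large. Under a uniform continuity condition, $N\ge N_0(\varepsilon)(1+|\lambda|)$ suffices for all $\lambda\in\mathbb R$ (Theorem 2). The policy must in general be smoothed. If it is continuous and $\lambda$ is fixed, no smoothing is needed, which recovers [15, Theorem 3].
- For finite Lipschitz models with fixed transition supports, we bound the Nash gap jointly in $N$ and $\lambda$, with a matching worst-case lower bound for $0\le\lambda\le N$ (Theorem 3). In particular, linear growth in $\lambda$ is necessary.
- For a compact family of noise laws, either every game driven by it needs at most linearly many agents, or no bound holds for all such games (Theorem 4).

The main difficulty is that an event of probability $s$ can move a certainty equivalent by as much as $e^{O(|\lambda|)}s$. A comparison of the laws of an agent's trajectory in the finite and limiting games, as in [15], is therefore exposed to a factor exponential in $\lambda$. We instead control Bellman residuals along each path, and pay the exponential factor only on an event of probability $e^{-\kappa N}$. The use of residuals is close to the stepwise exploitability of [7]. Our fixed-point scheme is that of [11, 14], and one lower bound adapts the amplification of fluctuations used in [18].

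Sections 2 and 3 describe the finite and limiting games. Section 4 proves existence, Section 5 constructs approximate equilibria, and Section 6 gives rates and lower bounds. Section 7 concludes.

**Notation.** For a metric space $\mathsf E$, let $\mathcal P(\mathsf E)$ be the set of Borel probability measures and $BL(\mathsf E)$ the set of $1$-Lipschitz functions bounded by $1$. On Polish spaces, $\rho(\mu,\nu)=\sup_{g\in BL(\mathsf E)}|\mu(g)-\nu(g)|$ metrizes weak convergence. Finite products carry the sum metric. For a bounded random variable $Y$, put
$$R_\lambda[Y]=\frac1\lambda\log E\,e^{\lambda Y}\quad(\lambda\ne0),\qquad R_0[Y]=E\,Y.$$
Conditional versions are defined in the same way, and $R_\lambda(g;\mu)$ means $R_\lambda[g(x)]$ with $x\sim\mu$.

## 2 Finite Player Game Model

Let $(\mathsf X,d)$ and $\mathsf A$ be Polish state and action spaces, and let $\mathsf Z=\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)$. The data are an initial law $\mu_0$, a kernel $p:\mathsf Z\to\mathcal P(\mathsf X)$, a cost $c:\mathsf Z\to[0,K]$ with $K>0$, and a discount factor $\beta\in(0,1)$. Put $L=K/(1-\beta)$.

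Agent $i$ has state $x_i(t)$ and action $a_i(t)$, and $e_t=\frac1N\sum_i\delta_{x_i(t)}$. The initial states are independent with law $\mu_0$. Given all states and actions up to time $t$, the next states are independent, with $x_i(t+1)\sim p(\cdot\,|x_i(t),a_i(t),e_t)$.

A *policy* chooses the action at time $t$ by a stochastic kernel that may depend on the current and past states and the past actions of all agents. Agents randomize independently. A *Markov policy* uses only $t$ and the agent's own current state. Under a profile $\boldsymbol\pi$ of policies, the cost of Agent $i$ is
$$V_i^{N,\lambda}(\boldsymbol\pi)=R_\lambda\Big[\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),e_t)\Big]\in[0,L].$$

**Definition 1.** The *Nash gap* of $\boldsymbol\pi$ is
$$\operatorname{Gap}_{N,\lambda}(\boldsymbol\pi)=\max_i\Big(V_i^{N,\lambda}(\boldsymbol\pi)-\inf_\tau V_i^{N,\lambda}(\boldsymbol\pi_{-i},\tau)\Big),$$
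where $\tau$ ranges over all policies. A profile is an *$\varepsilon$-Nash equilibrium* if its gap is at most $\varepsilon$. Let $N^*(\varepsilon,\lambda)$ be the least $n$ such that, for every $N\ge n$, some profile of Markov policies is an $\varepsilon$-Nash equilibrium.

The Markov-Nash notion of [15] admits only Markov deviations and measures the gap in $e^{\lambda V}$. For fixed $\lambda>0$, that gap is at most $\lambda e^{\lambda L}$ times ours. We keep $V$ because its scale does not change with $\lambda$.

## 3 Mean-field games and their equilibria

Given a flow $\boldsymbol\mu=(\mu_t)_{t\ge0}$ starting at $\mu_0$, a single agent evolves by $x(0)\sim\mu_0$ and $x(t+1)\sim p(\cdot\,|x(t),a(t),\mu_t)$. Its cost under a policy $\pi$ is
$$V^\lambda_{\boldsymbol\mu}(\pi)=R_\lambda\Big[\sum_{t\ge0}\beta^tc(x(t),a(t),\mu_t)\Big].$$

**Definition 2.** A pair $(\pi,\boldsymbol\mu)$, with $\pi$ Markov, is a *mean-field equilibrium for $\lambda$* if $\pi$ minimizes $V^\lambda_{\boldsymbol\mu}$ over all history-dependent policies and $x(t)\sim\mu_t$ under $\pi$ for every $t$.

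**Assumption 1.** The cost $c$ is continuous, the kernel $p$ is weakly continuous, and $\mathsf A$ is compact.

This is [15, Assumption 1] without its moment conditions (d) and (e). It is in force throughout.

**Theorem 1.** *Under Assumption 1, a mean-field equilibrium exists for every $\lambda\in\mathbb R$.*

## 4 Proof of Theorem 1

### 4.1 Risk-Sensitive Dynamic Programming

We use the following elementary properties freely. The functional $R_\lambda$ is strictly monotone, commutes with adding constants, and is additive over independent summands. It is nondecreasing in $\lambda$. It satisfies $R_\lambda[bY]=bR_{b\lambda}[Y]$ and $R_\lambda[Y]=R_\lambda[R_\lambda[Y|\mathcal F]]$.

**Lemma 1.** *(a) Let $Y,Y'$ take values in $[0,L]$, let $\eta\ge0$, and suppose $Y\le Y'+\eta$ outside an event $\mathcal E$. Then*
$$R_\lambda[Y]\le R_\lambda[Y']+\eta+Le^{|\lambda|L}P(\mathcal E).$$

*(b) Let $\lambda_n\to\lambda$ in $\mathbb R$, and let $\nu_n\to\nu$ weakly on a Polish space. Suppose the Borel functions $g_n$ are uniformly bounded and $g_n(x_n)\to g(x)$ whenever $x_n\to x$. Then $R_{\lambda_n}(g_n;\nu_n)\to R_\lambda(g;\nu)$.*

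*Proof.* With $U_\lambda(y)=\int_0^ye^{\lambda s}ds$, we have $R_\lambda[Y]=U_\lambda^{-1}(E\,U_\lambda(Y))$. On $[0,L]$, the ratio of the largest to the smallest slope of $U_\lambda$ is $e^{|\lambda|L}$. For $Y''=\min(Y,Y'+\eta)$, this gives
$$R_\lambda[Y]-R_\lambda[Y'']\le e^{|\lambda|L}E[Y-Y'']\le Le^{|\lambda|L}P(\mathcal E),$$
which proves (a). Part (b), a variant of [13, Theorem 3.5], follows from Skorokhod's representation, dominated convergence, and the joint continuity of $U_\lambda(y)$ and of its inverse. ∎

Write $\theta=(\lambda,\boldsymbol\mu)$, and give the flows the product topology. The next lemma is the usual recursion [2, 15] in logarithmic form.

**Lemma 2.** *There are functions $v_t^\theta:\mathsf X\to[0,\beta^tL]$ and $Q_t^\theta:\mathsf Z\to[0,\beta^tL]$, jointly continuous in $\theta$ and their arguments, such that*
$$Q_t^\theta(z)=\beta^tc(z)+R_\lambda\big(v_{t+1}^\theta;p(\cdot|z)\big),\qquad v_t^\theta(x)=\min_aQ_t^\theta(x,a,\mu_t).\tag{1}$$

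*Proof.* Set $v^\theta_{n,n}=0$, and define $v^\theta_{t,n}$ for $t<n$ by (1). These functions take values in $[0,\beta^tL]$. They are jointly continuous by Lemma 1(b) and the compactness of $\mathsf A$. The recursion is nonexpansive in the supremum norm, so $|v^\theta_{t,n'}-v^\theta_{t,n}|\le\beta^nL$ for $n'\ge n\ge t$. Their limits, which are uniform in $(\theta,x)$, have the required properties. ∎

Define $G_t^\theta(x,a)=Q_t^\theta(x,a,\mu_t)-v_t^\theta(x)\ge0$. By measurable selection [1, Theorem 18.19], there is a Borel map $f_t^\theta$ with $G_t^\theta(x,f_t^\theta(x))=0$ for all $x$. We often omit $\theta$.

Consider one agent, with $z_t=(x(t),a(t),e_t)$ in the finite game and $z_t=(x(t),a(t),\mu_t)$ in the limiting one. Let $\mathcal F_t$ be generated by all states up to time $t$, all earlier actions, and this agent's action $a(t)$. Put
$$M_t=\sum_{s<t}\beta^sc(z_s)+v_t(x(t)),\qquad D_t=Q_t(z_t)-v_t(x(t)).$$
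Under any policies, (1) gives
$$R_\lambda[M_{t+1}|\mathcal F_t]=M_t+D_t.\tag{2}$$
Both $M_t$ and $M_t+D_t$ lie in $[0,L]$, and $M_t$ differs from the total discounted cost by at most $\beta^tL$. Also $R_\lambda[M_0]=\bar v:=R_\lambda(v_0;\mu_0)$.

**Lemma 3.** *The minimum of $V^\lambda_{\boldsymbol\mu}$ is $\bar v$. A policy attains it if and only if $G_t(x(t),a(t))=0$ almost surely for every $t$.*

*Proof.* In the limiting game, $D_t=G_t(x(t),a(t))$. By (2), $R_\lambda[M_{t+1}]\ge R_\lambda[M_t]$, with equality exactly when $D_t=0$ almost surely. The sequence $R_\lambda[M_t]$ starts at $\bar v$ and converges to the cost of the policy. It is constant for the policy $(f_t)$. ∎

### 4.2 The Fixed-Point Argument

For $\nu\in\mathcal P(\mathsf X\times\mathsf A)$ with state marginal $\nu^{\mathsf X}$, set
$$\Phi(\nu)=\int p(\cdot\,|x,a,\nu^{\mathsf X})\,\nu(dx,da).$$
This map is continuous by Lemma 1(b). Starting from $\mathcal K_0=\{\mu_0\}$, define
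$$\mathcal N_t=\{\nu:\nu^{\mathsf X}\in\mathcal K_t\},\qquad\mathcal K_{t+1}=\text{the closed convex hull of }\Phi(\mathcal N_t).$$
Convex hulls of tight families are tight, and $\mathsf A$ is compact. By induction and Prokhorov's theorem, all these sets are compact and convex. They replace the moment condition. They do not depend on $\lambda$, and every mean-field equilibrium satisfies $\mu_t\in\mathcal K_t$ and $\mu_{t+1}=\Phi(\mu_t\otimes\pi_t)$.

Let $\Xi=\prod_t\mathcal N_t$. For $\boldsymbol\nu\in\Xi$, put $\theta=(\lambda,(\nu_t^{\mathsf X})_t)$, and let $\Gamma(\boldsymbol\nu)$ consist of those $\hat{\boldsymbol\nu}\in\Xi$ for which
$$\hat\nu_0^{\mathsf X}=\mu_0,\qquad\hat\nu_{t+1}^{\mathsf X}=\Phi(\nu_t),\qquad\hat\nu_t(G_t^\theta)=0\quad(t\ge0).$$
This set is convex. It is nonempty, since the prescribed marginals can be combined with the selectors $f_t^\theta$. The graph of $\Gamma$ is closed by Lemmas 1(b) and 2.

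A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [1, Corollary 17.55]. Disintegrate a fixed point of $\Gamma$ as $\nu_t=\mu_t\otimes\pi_t$. By induction, $(x(t),a(t))\sim\nu_t$ under $\pi$, and Lemma 3 shows that $\pi$ is optimal. This proves Theorem 1. ∎

Call an equilibrium *greedy* if $\int G_t(x,a)\pi_t(da|x)=0$ for all $t$ and all $x$. By Lemma 3, any equilibrium becomes greedy once $\pi_t$ is replaced by $f_t$ on a $\mu_t$-null set.

## 5 Existence of Approximate Nash Equilibria

For bounded risk factors we need no further assumption. To treat all risk factors together, we use the metric
$$\rho_\infty(\mu,\nu)=\sup_{\lambda\in\mathbb R}\ \sup_{g\in BL(\mathsf X)}|R_\lambda(g;\mu)-R_\lambda(g;\nu)|.$$

**Assumption 2.** The cost $c$ is uniformly continuous on $\mathsf Z$, and $p$ is uniformly continuous from $\mathsf Z$ to $(\mathcal P(\mathsf X),\rho_\infty)$. The factor $\mathcal P(\mathsf X)$ of $\mathsf Z$ keeps the metric $\rho$.

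**Proposition 1.** *(a) The condition on $p$ holds if $p(\cdot|z)$ is the law of $F(z,\xi)$, where $\xi$ has a fixed law and the maps $F(\cdot,\xi)$ have a common modulus of continuity.*

*(b) If $\mathsf X$ is compact, Assumption 2 holds if and only if $\{(z,y):y\in\operatorname{supp}p(\cdot|z)\}$ is closed.*

The proof is in the Appendix. Part (a) covers Euclidean dynamics $x(t+1)=b(x(t),a(t),e_t)+\xi_t$ with $b$ uniformly continuous and noise of any law.

The following is our main result.

**Theorem 2.** *Let Assumption 1 hold, and let $\Lambda\subset\mathbb R$. Suppose that $\Lambda$ is bounded or that Assumption 2 holds. For every $\varepsilon>0$, there are $N_0$ and $\delta>0$ with the following property. For every $\lambda\in\Lambda$ and every mean-field equilibrium $(\pi,\boldsymbol\mu)$ for $\lambda$, there is a Markov policy $\sigma$ such that, for all*
$$N\ge N_0(1+|\lambda|),$$
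*the profile $(\sigma,\dots,\sigma)$ is an $\varepsilon$-Nash equilibrium.*

*Moreover, for these $N$, suppose at least $(1-\delta)N$ agents use $\sigma$ and the others use arbitrary policies. Then every agent has cost at least $V^\lambda_{\boldsymbol\mu}(\pi)-\varepsilon/2$, and every agent using $\sigma$ has cost at most $V^\lambda_{\boldsymbol\mu}(\pi)+\varepsilon/2$.*

**Corollary 1.** *Under Assumption 1, fix $\lambda$ and a mean-field equilibrium for which each $\pi_t$ is weakly continuous. Then $\operatorname{Gap}_{N,\lambda}(\pi,\dots,\pi)\to0$ as $N\to\infty$.*

Without continuity, one cannot always take $\sigma=\pi$.

**Example 1.** Let $\mathsf X=\{0,1,2,3\}\times[-1,1]\times\{0,1\}$, with states $(k,y,b)$, and let $\mathsf A=\{0,1\}$. Write $\bar y(\mu)$ and $\bar b(\mu)$ for the means of the last two coordinates. Initially $k=b=0$ and $y$ is uniform. The next state is $(\min(k+1,3),\,y',\,a1_{\{k=1\}})$, where $y'=\max(y,|\bar y(\mu)|)$ if $k=0$, and $y'=y$ otherwise. The cost is
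$$c=1_{\{k=2\}}\big(2+b\,(y+\bar b(\mu)-\tfrac12)\big).$$
Assumptions 1 and 2 hold.

In the limiting game, $y(1)$ has mass $1/2$ at $0$ and density $1/2$ on $(0,1]$. Let $s$ be the equilibrium fraction choosing action $1$ at time $1$. If $s<1/2$, everyone at $0$ chooses it, and if $s>1/2$, nobody does. Hence $s=1/2$, and $\pi_1$ chooses $0$ at Lebesgue-almost every $y>0$.

In the finite game, $y_i(1)$ is positive almost surely and has a density. Thus all agents using $\pi$ choose $0$. For $N\ge8$, a deviator who chooses $1$ exactly when $y\le1/4$ never loses, and saves at least $\beta^2/8$ with probability tending to $5/8$. So, for each fixed $\lambda$, no mean-field equilibrium policy has vanishing gap, even against Markov deviations.

### Proof of Theorem 2

We may assume that either $\Lambda=[-\ell,\ell]$, or $\Lambda=\mathbb R$ and Assumption 2 holds. Let $\Theta=\Lambda\times\prod_t\mathcal K_t$. We first establish a continuity estimate that is uniform over $\Theta$.

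**Lemma 4.** *For every $t$, every $\eta>0$ and every compact $S\subset\mathsf X$, there is $b>0$ such that*
$$|Q_t^\theta(x',a,\mu')-Q_t^\theta(x,a,\mu_t)|\le\eta\tag{3}$$
*whenever $\theta\in\Theta$, $a\in\mathsf A$, $x\in S$, $d(x,x')\le b$ and $\rho(\mu',\mu_t)\le b$. Under Assumption 2, one may take $S=\mathsf X$.*

*Proof.* If $\Lambda$ is compact, so is $\Theta\times S\times\mathsf A\times\mathcal K_t$, and joint continuity gives (3).

Now let Assumption 2 hold, and let $\mathcal G$ be a uniformly bounded, uniformly equicontinuous family on $\mathsf X$. For $k$ large, every $g\in\mathcal G$ is within $\eta$ of the function $\inf_y\{g(y)+k\,d(\cdot,y)\}$, which belongs to $k\cdot BL(\mathsf X)$. The identity $R_\lambda[kY]=kR_{k\lambda}[Y]$ then gives
$$|R_\lambda(g;p(\cdot|z))-R_\lambda(g;p(\cdot|z'))|\le2\eta+k\,\rho_\infty(p(\cdot|z),p(\cdot|z'))$$
for all $\lambda$ and all $g\in\mathcal G$. Hence (1) preserves uniform equicontinuity of families indexed by $\theta$. Each family $\{v_{t,n}^\theta\}_\theta$ therefore has this property. So does its uniform limit $\{v_t^\theta\}_\theta$, and then so does $\{Q_t^\theta\}_\theta$. ∎

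Next we smooth the policy. For large $|\lambda|$, a bad action can matter even if it is very unlikely. We therefore require near-optimality almost surely, at every state.

**Lemma 5.** *Given $t$ and $\eta,s>0$, there is $r>0$ such that, for every $\lambda\in\Lambda$ and every mean-field equilibrium for $\lambda$, some kernel $\sigma_t$ satisfies:*

*(i) $\sigma_t(\{a:G_t(x,a)\le\eta\}\,|x)=1$ for every $x$;*

*(ii) $\rho(\Phi(\mu'\otimes\sigma_t),\mu_{t+1})\le s$ whenever $\rho(\mu',\mu_t)\le r$.*

*Proof.* Choose $h\in(0,1)$ so that $\nu\in\mathcal N_t$ and $\rho(\nu',\nu)\le5h$ imply $\rho(\Phi(\nu'),\Phi(\nu))\le s$. Choose a compact set $S$ of mass at least $1-h$ under every member of $\mathcal K_t$. Lemma 4, applied with $\eta/4$, gives $b\in(0,h]$ such that
$$|G_t^\theta(x',a)-G_t^\theta(x,a)|\le\eta/2\qquad(x\in S,\ d(x,x')\le b,\ a\in\mathsf A,\ \theta\in\Theta).\tag{4}$$
Let $y_1,\dots,y_k\in S$ be a $(b/2)$-net of $S$, and set
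$$\psi_j(x)=\Big(2-\frac{2d(x,y_j)}b\Big)^+,\qquad\varphi_j=\frac{\psi_j}{\max(1,\sum_l\psi_l)},\qquad\varphi_0=1-\sum_{j=1}^k\varphi_j.$$
This is a Lipschitz partition of unity. The function $\varphi_0$ vanishes on $S$, and $\varphi_j(x)>0$ implies $d(x,y_j)<b$ for $j\ge1$. Put $H=\sum_{j=0}^k\max(1,\operatorname{Lip}\varphi_j)$ and $r=h/H$. None of these choices depends on $\lambda$ or on the equilibrium.

Given an equilibrium, let $\nu_t=\mu_t\otimes\pi_t$. For $j\ge1$, define
$$\chi_j=\frac1{\mu_t(\varphi_j)}\int\varphi_j(x)\pi_t(\cdot|x)\,\mu_t(dx),$$
with $\chi_j=\delta_{f_t(y_j)}$ if $\mu_t(\varphi_j)=0$. Set
$$\sigma_t(\cdot|x)=\varphi_0(x)\,\delta_{f_t(x)}+\sum_{j=1}^k\varphi_j(x)\,\chi_j.$$
Since $G_t=0$ holds $\nu_t$-almost everywhere, (4) gives $G_t(y_j,a)\le\eta/2$ for $\chi_j$-almost every $a$. A second use of (4) gives (i).

For $g\in BL(\mathsf X\times\mathsf A)$, let $g_j=\int g(y_j,a)\chi_j(da)\in[-1,1]$. Then
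$$\Big|(\mu'\otimes\sigma_t)(g)-\sum_{j\ge1}\mu'(\varphi_j)g_j\Big|\le b+\mu'(\varphi_0),\qquad\Big|\nu_t(g)-\sum_{j\ge1}\mu_t(\varphi_j)g_j\Big|\le b+\mu_t(\varphi_0).$$
Consequently,
$$\rho(\mu'\otimes\sigma_t,\nu_t)\le2b+2\mu_t(\varphi_0)+\sum_{j=0}^k|\mu'(\varphi_j)-\mu_t(\varphi_j)|\le4h+H\rho(\mu',\mu_t).$$
As $\Phi(\nu_t)=\mu_{t+1}$, this proves (ii). ∎

**Proposition 2.** *Given $T$ and $\eta,\bar r>0$, there are $B,\kappa,\delta>0$ with the following property. For every $\lambda\in\Lambda$ and every mean-field equilibrium for $\lambda$, there is a Markov policy $\sigma$ that satisfies (i) at all times and for which*
$$P\Big(\max_{t\le T}\rho(e_t,\mu_t)>\bar r\Big)\le Be^{-\kappa N}\tag{5}$$
*for every $N$ and every profile in which at least $(1-\delta)N$ agents use $\sigma$.*

*Proof.* For each $t$ and each $r_t>0$, there are a finite set $\mathcal G_t\subset BL(\mathsf X)$ and $s_t>0$ such that
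$$\mu\in\mathcal K_t,\quad\max_{g\in\mathcal G_t}|\mu'(g)-\mu(g)|\le3s_t\quad\Longrightarrow\quad\rho(\mu',\mu)\le r_t.\tag{6}$$
To see this, take a countable convergence-determining family in $BL(\mathsf X)$. If the claim failed, there would be $\mu^n\in\mathcal K_t$ and $\tilde\mu^n$ at distance more than $r_t$ whose first $n$ test integrals differ by at most $1/n$. Along a subsequence $\mu^n$ converges, and $\tilde\mu^n$ has the same limit, a contradiction.

We choose the accuracies backward in time, starting from $r_T=\bar r$. Given $r_t$, take $\mathcal G_t$ and $s_t$ from (6). If $t\ge1$, take $r_{t-1}\le\bar r$ and $\sigma_{t-1}$ from Lemma 5, applied at time $t-1$ with $s=s_t$. For $t\ge T$, let $\sigma_t$ be given by $f_t$. Put $\delta=\frac12\min_{t\le T}s_t$.

Let $1\le t\le T$, and condition on the history through the states at time $t-1$. For every $j$, define
$$P_j=\int p(\cdot\,|x_j(t-1),a,e_{t-1})\,\sigma_{t-1}(da|x_j(t-1)).$$
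The average of the $P_j$ is $\Phi(e_{t-1}\otimes\sigma_{t-1})$. The next states of the agents using $\sigma$ are independent with laws $P_j$. For $g\in\mathcal G_t$, Hoeffding's inequality shows that their contribution to
$$\frac1N\sum_j\big(g(x_j(t))-P_j(g)\big)$$
exceeds $s_t$ in absolute value with probability at most $2e^{-Ns_t^2/2}$. The other agents contribute at most $2\delta\le s_t$. By (ii) and (6),
$$P\big(\rho(e_{t-1},\mu_{t-1})\le r_{t-1},\ \rho(e_t,\mu_t)>r_t\big)\le2|\mathcal G_t|\,e^{-Ns_t^2/2}.$$
Likewise $P(\rho(e_0,\mu_0)>r_0)\le2|\mathcal G_0|e^{-Ns_0^2/2}$. Summing over $t$ gives (5). ∎

*Proof of Theorem 2.* Choose $T\ge1$ with $\beta^TL\le\varepsilon/8$, and put $\eta=\varepsilon/(24T)$. We first define sets $O_t$ in which an agent is likely to remain, whatever its policy.

If $\Lambda=\mathbb R$, let $O_t=\mathsf X$ and $h=0$, and take $b_t$ from Lemma 4 with $S=\mathsf X$.

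If $\Lambda=[-\ell,\ell]$, choose $h\in(0,1)$ with $T^2Le^{\ell L}h\le\varepsilon/8$. By tightness, choose compact sets $S_t$ forward in time so that $\mu_0(S_0)>1-h$ and $p(S_{t+1}|z)>1-h$ for $z\in S_t\times\mathsf A\times\mathcal K_t$. Then choose $b_T,\dots,b_0>0$ backward in time, putting $O_t=\{x:d(x,S_t)<b_t\}$. We require that (3) hold with $S_t$ and $b_t$, and that
$$p(O_{t+1}|x,a,\mu')>1-h\qquad(t<T,\ x\in O_t,\ a\in\mathsf A,\ \rho(\mu',\mathcal K_t)\le b_t).$$
This is possible because $\{z:p(O_{t+1}|z)>1-h\}$ is open and contains the compact set $S_t\times\mathsf A\times\mathcal K_t$.

In either case, apply Proposition 2 with $\bar r=\min_{t\le T}b_t$. Consider a profile as in that proposition and any Agent $i$. Let $\mathcal E$ be the event that, for some $t<T$, either $\rho(e_t,\mu_t)>\bar r$ or $x_i(t)\notin O_t$. Considering the first exit from the sets $O_t$ gives
$$P(\mathcal E)\le Be^{-\kappa N}+Th.$$
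Outside $\mathcal E$, two applications of (3) give $|D_t-G_t(x_i(t),a_i(t))|\le2\eta$ for $t<T$. Thus $D_t\ge-2\eta$ there. If Agent $i$ uses $\sigma$, then also $D_t\le3\eta$ almost surely outside $\mathcal E$, by (i).

By (2), $R_\lambda[M_{t+1}]=R_\lambda[M_t+D_t]$. Applying Lemma 1(a) at each $t<T$, we find that the cost of Agent $i$ is at least $\bar v-\omega$, and at most $\bar v+\omega$ if it uses $\sigma$, where
$$\omega=\beta^TL+3T\eta+TLe^{|\lambda|L}\big(Be^{-\kappa N}+Th\big)\le\frac{3\varepsilon}8+TLB\,e^{|\lambda|L-\kappa N}.$$
Choose $N_0\ge\max(L/\kappa,1/\delta)$ with $TLBe^{-\kappa N_0}\le\varepsilon/8$. For $N\ge N_0(1+|\lambda|)$ we have $|\lambda|L-\kappa N\le-\kappa N_0$, so $\omega\le\varepsilon/2$. Since $\bar v=V^\lambda_{\boldsymbol\mu}(\pi)$, this proves the second assertion. It covers a single deviator because $\delta N\ge1$, and the first assertion follows. ∎

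*Proof of Corollary 1.* The map $\mu'\mapsto\mu'\otimes\pi_t$ is continuous, so $\sigma=\pi$ satisfies (ii) for every $s$, with a suitable $r$. The proofs of (5) and of the lower bound on costs do not use (i), and hence apply to $\pi$. In particular, $e_t\to\mu_t$ in probability. When everyone uses $\pi$, symmetry gives
$$E\,G_t(x_i(t),a_i(t))=E\,(e_t\otimes\pi_t)(G_t)\longrightarrow(\mu_t\otimes\pi_t)(G_t)=0.$$
The events $\{G_t(x_i(t),a_i(t))>\eta\}$ therefore have vanishing probability. Adding them to $\mathcal E$ for $t<T$ gives the upper bound on costs. ∎

## 6 Rates and Lower Bounds

### 6.1 Finite Models

**Assumption 3.** The spaces $\mathsf X$ and $\mathsf A$ are finite, $c$ and $p$ are Lipschitz in $\mu$, and $\operatorname{supp}p(\cdot|x,a,\mu)$ does not depend on $\mu$. A constant $\alpha\ge1$ with $\alpha\beta\ne1$ satisfies
$$\|\Phi(\mu\otimes\tau)-\Phi(\mu'\otimes\tau)\|_1\le\alpha\|\mu-\mu'\|_1$$
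for all $\mu,\mu'$ and all kernels $\tau$ from $\mathsf X$ to $\mathsf A$.

The last inequality holds for every $\alpha\ge1+\operatorname{Lip}p$, with the Lipschitz constant taken in $\|\cdot\|_1$. Define
$$\gamma=1\ \text{ if }\alpha\beta<1,\qquad\gamma=\frac{\log(1/\beta)}{\log\alpha}\ \text{ if }\alpha\beta>1,$$
and
$$\zeta(N,\lambda)=\max\Big\{N^{-\gamma/2},\ \big(|\lambda|/N\big)^{\gamma/(2-\gamma)}\Big\}.$$

**Theorem 3.** *(a) Under Assumption 3, there is a constant $C$ such that*
$$\operatorname{Gap}_{N,\lambda}(\pi,\dots,\pi)\le C\,\zeta(N,\lambda)$$
*for all $N$, all $\lambda\in\mathbb R$, and all greedy mean-field equilibria for $\lambda$.*

*(b) For every $\beta\in(0,1)$ and $\alpha\ge1$ with $\alpha\beta\ne1$, there is a game with two states and two actions that satisfies Assumption 3 and has the following property. For some $C'>0$ and $n_0$, every profile of Markov policies has gap at least $C'\min\{1,\zeta(N,\lambda)\}$ whenever $N\ge n_0$ and $\lambda\ge0$.*

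In the game of (b), for $\lambda_N\ge0$, Markov profiles with vanishing gap exist if and only if $\lambda_N=o(N)$. Hence the linear growth in Theorem 2 is optimal.

*Proof of (a).* By continuity and compactness, the nonzero transition probabilities are bounded below by some $p_*>0$. Let $q=p(\cdot|x,a,\mu)$ and $q'=p(\cdot|x,a,\mu')$, and let $g$ have oscillation at most $b$. For $\lambda\neq0$, add a constant to $g$ so that $\max\lambda g=0$ on the common support. Then $q(e^{\lambda g})$ and $q'(e^{\lambda g})$ are at least $p_*$. Their difference, $(q-q')(e^{\lambda g}-1)$, is at most $|\lambda|b\|q-q'\|_1$ in absolute value. Hence
$$|R_\lambda(g;q)-R_\lambda(g;q')|\le b\,\|q-q'\|_1/p_*,$$
and this also holds for $\lambda=0$. Write $\Delta_t=\|e_t-\mu_t\|_1$. It follows that, for a constant $C_1$ depending only on the game,
$$|D_t-G_t(x_i(t),a_i(t))|\le C_1\beta^t\Delta_t.\tag{7}$$

Fix $T$, and define weights by $w_T=0$ and $w_t=C_1\beta^t+\alpha w_{t+1}$. Let Agent $i$ use any policy while the others use $\pi$. Given $\mathcal F_t$, the next states are independent. Therefore
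$$Y=\Big\|\frac1N\sum_{j\ne i}\delta_{x_j(t+1)}-\mu_{t+1}\Big\|_1$$
is conditionally independent of $M_{t+1}$. We have $|Y-\Delta_{t+1}|\le1/N$. The Cauchy–Schwarz inequality and Assumption 3 give
$$E[Y|\mathcal F_t]\le\sqrt{|\mathsf X|/N}+1/N+\alpha\Delta_t.$$

The bounded differences inequality [5, Section 6.1] states that $\log E\,e^{s(Y-EY)}\le s^2\sum_jd_j^2/8$ for all real $s$, if $Y$ is a function of independent variables and changing the $j$th changes $Y$ by at most $d_j$. Here $d_j=2/N$. So, for real $w$,
$$\big|R_\lambda[wY|\mathcal F_t]-wE[Y|\mathcal F_t]\big|\le|\lambda|w^2/(2N).$$
Put $\epsilon_t=3w_t\sqrt{|\mathsf X|/N}+|\lambda|w_t^2/(2N)$. Additivity over independent summands and (2) yield
$$\big|R_\lambda[M_{t+1}\pm w_{t+1}\Delta_{t+1}\,|\,\mathcal F_t]-(M_t+D_t)\big|\le\alpha w_{t+1}\Delta_t+\epsilon_{t+1}.$$
By (7) and $G_t\ge0$,
$$R_\lambda[M_{t+1}-w_{t+1}\Delta_{t+1}]\ge R_\lambda[M_t-w_t\Delta_t]-\epsilon_{t+1}.$$
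If Agent $i$ uses the greedy policy $\pi$, then $G_t=0$ along its path, and also
$$R_\lambda[M_{t+1}+w_{t+1}\Delta_{t+1}]\le R_\lambda[M_t+w_t\Delta_t]+\epsilon_{t+1}.$$
The same argument for the initial states gives $|R_\lambda[M_0\pm w_0\Delta_0]-\bar v|\le\epsilon_0$. Hence the gap is at most $2\beta^TL+2\sum_{t<T}\epsilon_t$.

If $\alpha\beta<1$, then $w_t\le C_1\beta^t/(1-\alpha\beta)$, and we let $T\to\infty$. If $\alpha\beta>1$, then $w_t\le C_1\alpha^{-t}(\alpha\beta)^T/(\alpha\beta-1)$, and the gap is at most a constant times
$$\beta^T+(\alpha\beta)^TN^{-1/2}+(\alpha\beta)^{2T}|\lambda|/N.$$
We may assume $\zeta\le1$, since the gap never exceeds $L$. Choose $T$ with $\beta^{T+1}<\zeta\le\beta^T$. As $\alpha=\beta^{-1/\gamma}$, we have $(\alpha\beta)^T\le\zeta^{1-1/\gamma}$. The three terms are then at most $\zeta/\beta$, $\zeta$ and $\zeta$. ∎

*Proof of (b).* Let $\mathsf X=\mathsf A=\{-1,1\}$, let $\mu_0$ be uniform, and put $m(\mu)=\mu(\{1\})-\mu(\{-1\})$ and $m_t=m(e_t)$. The cost is $c=(-a\,m(\mu))^+$. Regardless of $x$ and $a$, the next state has mean $\psi(m(\mu))$, where
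$$\psi=0\ \text{ if }\alpha\beta<1,\qquad\psi(m)=\max\{-\tfrac12,\min\{\tfrac12,\alpha m\}\}\ \text{ if }\alpha\beta>1.$$
Assumption 3 holds, since $\|\mu-\mu'\|_1=|m(\mu)-m(\mu')|$. An agent who plays the sign of $m_t$ pays nothing. It therefore suffices to bound from below the cost $V$ of Agent 1 under any Markov policy.

*Case $\alpha\beta<1$.* The variable $\Sigma=-a_1(0)\sum_{j\ne1}x_j(0)$ is distributed as a sum of $N-1$ independent uniform signs. The cost at time $0$ is at least $(\Sigma^+-1)/N$. Hence
$$V\ge\max\Big\{\frac{E\,\Sigma^+}N,\ \frac{N-1}\lambda\log\cosh\frac\lambda N\Big\}-\frac1N,$$
where the second entry is $0$ for $\lambda=0$. Now $E\,\Sigma^+$ has order $\sqrt N$, and $\log\cosh y\ge y^2/3$ on $[0,1]$. This proves the claim for $\lambda\le N$, and monotonicity in $\lambda$ gives the rest.

*Case $\alpha\beta>1$.* Consider any integer $T\ge0$ with $n:=N\alpha^{-2T}\ge n_0$, where $n_0\ge4096$ is a large constant depending only on $\alpha$. Define
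$$y_t=\tfrac18\alpha^{t-T}(1+\alpha^{-t/2}),\qquad0\le t\le T.$$
Then $y_0=\alpha^{-T}/4$ and $y_T\ge1/8$. For $t<T$ we have $\alpha y_t\le1/4$ and $\alpha y_t-y_{t+1}=k\alpha^{t/2-T}$, where $k=(\alpha-\sqrt\alpha)/8$.

Let $P'$ make the initial states independent with mean $2y_0$. Its relative entropy with respect to the true initial law is at most $N(2y_0)^2=n/4$. By Chebyshev's inequality, $P'(m_0\ge y_0)\ge1-16/n\ge1/2$. The data-processing inequality gives
$$\tfrac12\log\frac1{P(m_0\ge y_0)}\le\frac n4+\log2,$$
so $P(m_0\ge y_0)\ge e^{-n/2}/4$.

On $\{m_t\ge y_t\}$, Chebyshev's inequality bounds the conditional probability of $\{m_{t+1}<y_{t+1}\}$ by $\alpha^{-t}/(k^2n)$. These bounds sum to at most $1/2$ if $n_0$ is large. Thus $P(m_T\ge1/8)\ge e^{-n/2}/8$, and the same holds for $-m_T$ by symmetry.

At time $T+1$ and state $1$, the policy of Agent 1 gives probability at least $1/2$ to some action $a^*$. Condition on a history with $-a^*m_T\ge1/8$. State $1$ is reached with probability at least $1/4$, so $a_1(T+1)=a^*$ with probability at least $1/8$. The event $-a^*m_{T+1}<1/16$ has probability at most $256/N\le1/16$. Unconditionally, the total cost is therefore at least $\beta^{T+1}/16$ with probability at least $e^{-n/2}/128\ge e^{-n}$. It follows that
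$$V\ge\frac{\beta^{T+1}}{16}e^{-n},\qquad\text{and, if }\lambda>0,\qquad V\ge\frac{\beta^{T+1}}{16}-\frac n\lambda.\tag{8}$$

Let $T_1$ be the largest admissible $T$. For this choice $n<\alpha^2n_0$, and $\beta^{T_1}=(n/N)^{\gamma/2}\ge N^{-\gamma/2}$. The first bound in (8) gives $V\ge C_2\beta^{T_1}\ge C_2N^{-\gamma/2}$ for a constant $C_2>0$.

For $\lambda>0$, let $T_2$ be the least $T\ge0$ with $(\alpha^2\beta)^T\ge32N/(\beta\lambda)$. If $T_2\le T_1$, the second bound in (8) gives $V\ge\beta^{T_2+1}/32$. Otherwise $V\ge C_2\beta^{T_1}\ge C_2\beta^{T_2}$. Since $\alpha^2\beta=\beta^{-(2-\gamma)/\gamma}$, minimality of $T_2$ shows that $\beta^{T_2}$ is at least a constant times $\min\{1,(\lambda/N)^{\gamma/(2-\gamma)}\}$. ∎

**Remark 1.** When $\lambda$ is proportional to $N$, the mean-field policy can fail even against Markov deviations. Take the dynamics above with $\psi=0$, but with $\mathsf A=[0,2]$ and $c=2+(a-1)^2+a\,m(\mu)$. The equilibrium action is $1$. If $\lambda=sN$ with $s\ne0$, playing the constant $a$ at time $0$ and $1$ afterwards costs $(a-1)^2+s^{-1}\log\cosh(sa)$ plus a term independent of $a$. The derivative at $a=1$ is $\tanh s\ne0$. So some deviation gains a positive amount independent of $N$.

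### 6.2 Necessity of the Support Condition

Let $\mathsf U$ be a compact convex subset of a Euclidean space, $\mathsf W$ a compact metric space, and $q:\mathsf U\to\mathcal P(\mathsf W)$ a weakly continuous family of noise laws. A game satisfying Assumption 1 is *driven by $q$* if $\mathsf X$ is compact and $p(\cdot|z)$ is the law of $F(z,\xi)$ with $\xi\sim q(\cdot|u(z))$, for some continuous maps $F:\mathsf Z\times\mathsf W\to\mathsf X$ and $u:\mathsf Z\to\mathsf U$.

**Theorem 4.** *Fix $\beta\in(0,1)$.*

*(a) If $\{(u,\xi):\xi\in\operatorname{supp}q(\cdot|u)\}$ is closed, then $\sup_\lambda N^*(\varepsilon,\lambda)/(1+|\lambda|)<\infty$ for every game driven by $q$ and every $\varepsilon>0$.*

*(b) Otherwise, for every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$, some game driven by $q$ has $N^*(\beta/4,\lambda)>\Psi(\lambda)$ for all sufficiently large $\lambda$.*

*Proof.* In case (a), $\operatorname{supp}p(\cdot|z)=F(z,\operatorname{supp}q(\cdot|u(z)))$, which has a closed graph by compactness. Apply Proposition 1(b) and Theorems 1 and 2.

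In case (b), take $u_n\to u_*$ and $\xi_n\in\operatorname{supp}q(\cdot|u_n)$ with $\xi_n\to\xi_*\notin\operatorname{supp}q(\cdot|u_*)$. Choose a continuous $g:\mathsf W\to[0,1]$ that vanishes on $\operatorname{supp}q(\cdot|u_*)$ and equals $1$ near $\xi_*$. After discarding finitely many terms, $s_n:=q(\{g=1\}|u_n)>0$ for all $n$.

Choose $\lambda_n\uparrow\infty$ with $\lambda_n\ge(2/\beta)\log(4/s_n)$. Then choose integers $N_n\ge\Psi(\lambda_{n+1})$ with $N_{n+1}>N_n^4$. By the central limit theorem, we can take them so large that a sum of $N_n-1$ independent uniform signs lies in $[2,N_n^{3/4}-1]$ with probability at least $1/4$.

The intervals $I_n=[N_n^{-1},N_n^{-1/4}]$ are disjoint and approach $0$. Define $h:[-1,1]\to\mathsf U$ to equal $u_*$ on $[-1,0]$, $u_n$ on $I_n$, and $u_1$ to the right of $I_1$, with linear interpolation between consecutive intervals. This map is continuous.

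Let $\mathsf X$ be the disjoint union of $\{-1,1\}$, $\mathsf W$ and an absorbing point $\partial$. Let $\mathsf A=\{-1,1\}$, let $\mu_0$ be uniform on $\{-1,1\}$, and define $m(\mu)$ as before. Set $u(z)=h(a\,m(\mu))$. Let $F(z,\xi)=\xi$ if $x=\pm1$, and $F(z,\xi)=\partial$ otherwise. The cost is $g(x)$ on $\mathsf W$ and zero elsewhere. The total cost of Agent 1 is thus $\beta g(x_1(1))$.

An agent who observes $e_0$ can arrange $a\,m(e_0)\le0$ and pay nothing. Under a Markov policy, $a_1(0)$ is independent of the other initial states. For $N=N_n$, it follows that $a_1(0)m(e_0)\in I_n$ with probability at least $1/4$. Hence every Markov profile has gap at least
$$\beta+\lambda^{-1}\log(s_n/4)\ge\beta/2\qquad(\lambda\ge\lambda_n).$$
For $\lambda\in[\lambda_n,\lambda_{n+1}]$, this gives $N^*(\beta/4,\lambda)>N_n\ge\Psi(\lambda)$. ∎

**Remark 2.** The Bernoulli laws with parameter in $[0,1]$ fall under (b). The resulting games are finite and satisfy all the hypotheses of [15, Theorem 3]. Those hypotheses therefore imply no general bound on the growth of $N^*(\varepsilon,\lambda)$ in $\lambda$.

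## 7 Conclusion

For bounded costs and compact action spaces, continuity of the data is enough to construct approximate Nash equilibria from mean-field equilibria at any fixed risk factor. Under Assumption 2, the construction remains valid for risk factors of order $o(N)$, and in general no further. Unbounded costs are not covered here. Another open direction is to find a limiting game for $\lambda$ proportional to $N$. Theorem 3(b) shows that policies based only on an agent's own current state are inadequate in that regime.

## Appendix

### A Proof of Proposition 1

(a) Since $R_\lambda$ is $1$-Lipschitz in the supremum norm,
$$\rho_\infty(p(\cdot|z),p(\cdot|z'))\le\sup_\xi d(F(z,\xi),F(z',\xi)).$$

(b) The space $\mathsf Z$ is compact, so $c$ is uniformly continuous. Since $R_{-\lambda}(g;\mu)=-R_\lambda(-g;\mu)$, it suffices to consider $\lambda\ge0$ in the definition of $\rho_\infty$. For $g\in BL(\mathsf X)$, the function $R_\lambda(g;p(\cdot|z))$ is continuous in $(\lambda,z)$. As $\lambda\to\infty$, it increases to
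$$\bar g(z)=\max\{g(y):y\in\operatorname{supp}p(\cdot|z)\}.$$
In particular, $\bar g$ is lower semicontinuous.

Suppose the graph is closed. Then $\bar g$ is also upper semicontinuous, and by Dini's theorem the convergence is uniform in $z$. Hence $R_\lambda(g;p(\cdot|z))$ extends continuously to the compact space $[0,\infty]\times\mathsf Z$. It is therefore uniformly continuous in $z$, uniformly in $\lambda$. By the Arzelà–Ascoli theorem, $BL(\mathsf X)$ is totally bounded in the supremum norm, so this continuity is uniform in $g$ as well. Thus Assumption 2 holds.

Conversely, Assumption 2 makes every $\bar g$ continuous. Let $z_n\to z$ and $y_n\to y$ with $y_n\in\operatorname{supp}p(\cdot|z_n)$. For $g=\min\{1,d(\cdot,\operatorname{supp}p(\cdot|z))\}$, we get
$$g(y)=\lim_ng(y_n)\le\lim_n\bar g(z_n)=\bar g(z)=0.$$
So $y\in\operatorname{supp}p(\cdot|z)$. ∎

## References

1. C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
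2. N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Math. Oper. Res.* 39 (2014), 105–120.
3. D. Becherer, S. Hesse and L. Tangpi. Super- and quadratic-hedging mean-field games as risk aversion limits of portfolio games. arXiv:2612.00558.
4. J. F. Bonnans, P. Lavigne and L. Pfeiffer. Discrete-time mean field games with risk-averse agents. arXiv:2005.02232.
5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. T. Chen and M. Huang. Risk-sensitive linear-quadratic-Gaussian graphon mean-field games. arXiv:2604.23313.
7. Z. Cheng and S. Jaimungal. Risk-averse mean field games: exploitability and non-asymptotic analysis. arXiv:2301.06930.
8. F. Delarue and P. Lavigne. Robust mean-field games under entropy-based uncertainty. arXiv:2603.18628.
9. P. Dupuis, V. Laschos and K. Ramanan. Exit time risk-sensitive control for systems of cooperative agents. *Math. Control Signals Systems* 31 (2019).
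10. M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6 (2006), 221–252.
11. B. Jovanovic and R. W. Rosenthal. Anonymous sequential games. *J. Math. Econom.* 17 (1988), 77–87.
12. J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007), 229–260.
13. H.-J. Langen. Convergence of dynamic programming models. *Math. Oper. Res.* 6 (1981), 493–512.
14. N. Saldi, T. Başar and M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56 (2018), 4256–4287.
15. N. Saldi, T. Başar and M. Raginsky. Discrete-time risk-sensitive mean-field games. arXiv:1808.03929, whose numbering we follow. Published as: Approximate Markov-Nash equilibria for discrete-time risk-sensitive mean-field games, *Math. Oper. Res.* 45 (2020).
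16. N. Saldi, T. Başar and M. Raginsky. Partially observed discrete-time risk-sensitive mean field games. *Dyn. Games Appl.* 13 (2023), 929–960.
17. H. Tembine, Q. Zhu and T. Başar. Risk-sensitive mean-field games. *IEEE Trans. Automat. Control* 59 (2014), 835–850.
18. B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? *Proc. AAMAS*, 2024. arXiv:2402.05757.
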